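# The Cost of Finitely Many Switchings for Singular Volterra Integral Equations Affine in a Scalar Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of nonlinear Volterra integral equations with kernel singularity $(t-s)^{\beta-1}$, $0<\beta<1$, with running and instant costs and without state constraints. The free term is Lipschitz, and the other data are smooth apart from a singular weight weak enough to keep the states continuous. The control is scalar, takes values in an arbitrary compact set, and enters affinely, which is automatic for on–off controls. An optimal control need not exist. Let $V$ be the infimum of the cost, and $V_N$ the infimum over step controls with at most $N$ switchings. We prove that $N^\beta(V_N-V)$ converges, and we express the limit through the adjoint equation of Pontryagin's maximum principle. A corresponding formula holds with $N^{2\beta}$ when the coefficients of the control do not depend on the state, and with $N^2$ for ordinary differential equations. No uniqueness, regularity or second order sufficient condition is assumed for relaxed optimal controls. When the limit is positive, the switchings of asymptotically best controls have, along subsequences, an explicit limiting density. Where this density is positive, the controls become locally periodic square waves.

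## 1. Introduction

The subject of this paper is the controlled singular Volterra equation
$$y(t)=\eta(t)+\frac1{\Gamma(\beta)}\int_0^t\frac{f(t,s,y(s),u(s))}{w(s)(t-s)^{1-\beta}}\,ds,\qquad t\in[0,T],\tag{1.1}$$
together with the cost functional
$$J(u)=\int_0^Tg(t,y(t),u(t))\,dt+\sum_{j=1}^mh^j(y(t_j)).\tag{1.2}$$
The state takes values in $\mathbb R^n$, the control takes values in a set $U$, and the weight $w$ may vanish at finitely many times. Caputo equations are the case where $w\equiv1$, $\eta$ is constant and $f$ does not depend on $t$.

Lin and Yong [13] proved a maximum principle for (1.1)–(1.2) without assuming that $U$ is convex. Related later work treats terminal constraints [3], dynamic programming [7], linear quadratic feedback [10] and singular controls [17]. The tool that removes convexity in [13] is a Liapounoff type theorem, which lets a rapidly switching control imitate a convex combination of two controls.

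The same mechanism can destroy existence. Minimizing sequences may switch faster and faster, and converge only to a relaxed control that cannot be implemented. Three questions then remain. How much is lost if only $N$ switchings are allowed? Where should they be placed? What pattern should they form?

We answer these questions asymptotically for compact $U\subset\mathbb R$ and smooth data affine in $u$, under hypotheses (H1)–(H2) of Section 3. Our main result is
$$\lim_{N\to\infty}N^\gamma(V_N-V)=\min_v\left(\int_0^T\big[a_v^+(t)\,e_\gamma(v(t))\big]^{\frac1{1+\gamma}}dt\right)^{1+\gamma}.\tag{1.3}$$
The minimum is over the relaxed optimal controls $v$. In general $\gamma=\beta$, and one may take $\gamma=2\beta$ if the coefficients of $u$ do not depend on $y$. The function $a_v$ is computed from second derivatives of the Hamiltonian. The function $e_\gamma$ depends only on $U$ and $\gamma$; for $U=\{0,1\}$,
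$$e_\gamma(v)=2\sum_{l\ge1}\frac{\sin^2(\pi lv)}{(\pi l)^{2+\gamma}}.$$
If the limit is positive, the normalized integrand is the limiting density of switchings along a subsequence. Where that density is positive, asymptotically best controls are necessarily pulse width modulations of $v$.

For ordinary differential equations, upper bounds for rounding relaxed controls are given by Sager–Bock–Diehl [15]. Total variation penalties are studied by Caponigro–Ghezzi–Piccoli–Trélat [4], and optimal sampling grids near a smooth optimal control are described in [18]. Formulas of the shape (1.3) are familiar from quantization theory [8].

The closest predecessors concern model energies for microstructure. Müller [14] proved periodicity of minimizers for a singularly perturbed two-well problem. Alberti–Müller [1] treated variable coefficients by Young measures on patterns, a device that we borrow. Giuliani–Lebowitz–Lieb [6] used reflection positivity to prove periodicity, at every volume fraction, for two-phase models with long-range repulsion; see also [5]. Thus the optimality of periodic two-valued patterns for such model energies is known. We have not found (1.3) in the literature for general nonlinear control problems, even when $\beta=1$.

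The proof has three ingredients. The first is an extremal inequality for the Poisson integrals of $U$-valued step functions, proved with the Nevanlinna counting function as it is used for composition operators [16]. The second is an expansion of the switching function at small scales, uniform over all measurable controls, in the spirit of controlled paths [9]. The third is a comparison of a nearly optimal control with its own mollifications. This comparison replaces an expansion around the optimum, and it is the reason that no nondegeneracy is needed.

Section 2 contains the extremal inequality and other preliminaries. Section 3 studies the state and adjoint equations. Section 4 proves the main theorem and treats some special cases, and Section 5 collects concluding remarks.

## 2. Preliminary

Throughout, $U\subset\mathbb R$ is compact and has at least two points. After an affine change of the control, $\min U=0$ and $\max U=1$.

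Functions on $[0,T]$ are extended by zero. We write $\langle\phi,\psi\rangle=\int_{\mathbb R}\phi\psi$ and $\hat\phi(\xi)=\int\phi(s)e^{-is\xi}ds$. The Fourier coefficients of a $1$-periodic function $X$ are $c_l(X)$. The arrow $\rightharpoonup$ denotes weak-star convergence, and $C$ denotes a constant that may change from line to line.

### 2.1. An extremal property of square waves

For $v\in[0,1]\setminus U$, let $(v_-,v_+)$ be the component of $[0,1]\setminus U$ containing $v$, and put $\theta=(v-v_-)/(v_+-v_-)$. The *square wave* $\Pi_v$ is the $1$-periodic function equal to $v_+$ on $[\frac{1-\theta}2,\frac{1+\theta}2]$ and to $v_-$ on the rest of $[0,1]$. For $v\in U$, put $\Pi_v\equiv v$. Since $\Pi_v$ has mean $v$ and increases with $v$,
$$\int_0^1|\Pi_v-\Pi_{v'}|=|v-v'|.\tag{2.1}$$
For $\lambda\ge0$ and $\gamma>0$, define
$$E(v,\lambda)=\sum_{l\ne0}|c_l(\Pi_v)|^2e^{-2\pi|l|\lambda},\qquad e_\gamma(v)=\sum_{l\ne0}\frac{|c_l(\Pi_v)|^2}{|\pi l|^\gamma}.$$
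Both functions are continuous and vanish exactly when $v\in U$. For $v\notin U$,
$$e_\gamma(v)=2(v_+-v_-)^2\sum_{l\ge1}\frac{\sin^2(\pi l\theta)}{(\pi l)^{2+\gamma}}.$$
With $d\mathfrak m(\lambda)=2^\gamma\Gamma(\gamma)^{-1}\lambda^{\gamma-1}d\lambda$, one has
$$\int_0^\infty e^{-2\lambda|\xi|}d\mathfrak m(\lambda)=|\xi|^{-\gamma},\qquad\int_0^\infty E(v,\lambda\rho)\,d\mathfrak m(\lambda)=e_\gamma(v)\rho^{-\gamma},\tag{2.2}$$
where $0\cdot\infty=0$.

**Theorem 2.1.** *Let $X$ be a $1$-periodic $U$-valued step function with mean $v$ and at most $S$ jumps per period. Then, for $0<r<1$,*
$$\sum_{l\ne0}|c_l(X)|^2r^{2|l|}\ \ge\ \sum_{l\ne0}|c_l(\Pi_v)|^2r^{S|l|}.$$

*Proof.* We may assume $v\notin U$. After an affine change of values, $X$ omits $(0,1)$ and has mean $\theta\in(0,1)$. Let $X$ have jumps $d_j\ne0$ at the points $x_j$, and put $z_j=e^{2\pi ix_j}$. On the unit disc, define
$$F(z)=\theta+2\sum_{l\ge1}c_l(X)z^l=\theta+\frac i\pi\sum_jd_j\log(1-z\bar z_j).$$
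Its real part is the Poisson integral of $X$. Let $\mathbb S=\{0<\operatorname{Re}p<1\}$.

As $z$ approaches a point of the circle other than the $z_j$, $\operatorname{Re}F(z)$ tends to a value outside $(0,1)$. As $z\to z_j$, $\operatorname{Im}F(z)$ tends to $-\infty$ if $d_j>0$ and to $+\infty$ if $d_j<0$. Hence $F:F^{-1}(\mathbb S)\to\mathbb S$ is proper. All points of $\mathbb S$ therefore have the same finite number $n_0$ of preimages, counted with multiplicity.

The function $\exp(\pi F/(id_j))$ extends holomorphically to $z_j$ with a simple zero, so $F$ is injective near $z_j$. Letting $\operatorname{Im}p\to\pm\infty$, we see that $n_0$ is at most the number of downward jumps and at most the number of upward jumps. Thus $n_0\le S/2$. In particular, the function $F_1$ associated with the normalized square wave maps the disc conformally onto $\mathbb S$, with $F_1(0)=\theta$.

Put $\mathcal N(p)=\sum_{F(z)=p}\log(1/|z|)\ge0$. By properness, $\mathcal N$ is continuous on $\mathbb S\setminus\{\theta\}$ and harmonic off a discrete set. It is therefore harmonic on $\mathbb S\setminus\{\theta\}$. Since $F(0)=\theta$, we also have $\mathcal N(p)\ge-\log|p-\theta|-C$ near $\theta$. The minimum principle, applied to $\mathcal N(F_1(z))+\log|z|$, gives $\mathcal N(p)\ge-\log|F_1^{-1}(p)|$. Consequently, for $p\in\mathbb S\setminus\{\theta\}$,
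$$\sum_{F(z)=p}\log^+\frac r{|z|}\ \ge\ \Big(\mathcal N(p)+\frac S2\log r\Big)^+\ \ge\ \log^+\frac{r^{S/2}}{|F_1^{-1}(p)|}.\tag{2.3}$$
Integration of the power series and a change of variables give
$$2\sum_{l\ne0}|c_l(X)|^2r^{2|l|}=\frac2\pi\int_{|z|<r}|F'(z)|^2\log\frac r{|z|}\,dA(z)=\frac2\pi\int_{\mathbb C}\sum_{F(z)=p}\log^+\frac r{|z|}\,dA(p).$$
By (2.3), this is at least the same expression for $F_1$ at radius $r^{S/2}$. ∎

### 2.2. Fractional integrals and Young measures

Let $0<\beta<1$. Put $k(t)=t^{\beta-1}/\Gamma(\beta)$ for $t>0$ and $k(t)=0$ otherwise. The operators $I_\pm\phi(t)=\int k(\pm(t-s))\phi(s)\,ds$ have Fourier multipliers $(\pm i\xi)^{-\beta}$. They send bounded compactly supported functions to $\beta$-Hölder functions.

An *atom* on a bounded interval $Q$ is a function $\omega$ supported in $Q$ with
$$|\omega|\le1,\qquad\int\omega(s)\,ds=\int s\,\omega(s)\,ds=0.$$
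For $0<\gamma\le2$, let $\Lambda^{-\gamma}$ be the Fourier multiplier $|\xi|^{-\gamma}$. On atoms it is convolution with a constant multiple of $|s|^{\gamma-1}$, or of $\log|s|$ if $\gamma=1$. If $|Q|=h$ and $x\in Q$, scaling and Taylor's formula give
$$|\Lambda^{-\gamma}\omega(s)|\le Ch^\gamma\big(1+|s-x|/h\big)^{\gamma-3}.\tag{2.4}$$
For $\gamma<2$, this function is integrable. Its integral is zero, because its Fourier transform is $O(|\xi|^{2-\gamma})$. The functions $I_\pm\omega$ obey the bound (2.4) with $\gamma=\beta$, and
$$(I_++I_-)\omega=2\cos\tfrac{\pi\beta}2\,\Lambda^{-\beta}\omega,\qquad I_-I_+\omega=\Lambda^{-2\beta}\omega.\tag{2.5}$$

**Lemma 2.2.** *Let $R$ be supported in $[-2,2]$ and satisfy $|R(s)|\le|s|^\lambda$, where $\lambda>0$ and $\lambda+\beta\in(0,2)\setminus\{1\}$. Then $I_\pm R(t)$ differs from a polynomial of degree less than $\lambda+\beta$ by at most $C|t|^{\lambda+\beta}$.*

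*Proof.* Subtract from $k(\pm(t-s))$ its Taylor polynomial at $t=0$ of degree $j=\lfloor\lambda+\beta\rfloor$. For $|s|>2|t|$, the remainder is at most $C|t|^{j+1}|s|^{\beta-2-j}$. For $|s|\le2|t|$, estimate the kernel and each Taylor term separately. Since $j<\lambda+\beta<j+1$, each resulting integral against $|s|^\lambda$ is at most $C|t|^{\lambda+\beta}$. ∎

We also use the compactness theorem for Young measures (see [2]).

**Lemma 2.3.** *Let $\mathcal X$ be a Polish space and let $X_N:[0,T]\to\mathcal X$ be measurable. Suppose that for each $\varepsilon>0$ there is a compact $\mathcal K\subset\mathcal X$ with $|\{X_N\notin\mathcal K\}|\le\varepsilon$ for all $N$. Then there are a subsequence and a measurable family $(\mathbb P_t)$ of probability measures on $\mathcal X$ such that*
$$\int_0^T\Xi(t,X_N(t))\,dt\to\int_0^T\!\!\int_{\mathcal X}\Xi(t,X)\,\mathbb P_t(dX)\,dt$$
*for every bounded $\Xi$ that is measurable in $t$ and continuous in $X$.*

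## 3. State Equation and Adjoint Equation

We make the following hypotheses.

**(H1)** $0<\beta<1$, and $\eta$ is Lipschitz. The weight is a finite product $w(s)=\prod_i|s-s_i|^{1-\alpha_i}$, with distinct $s_i\in[0,T]$ and $1-\beta<\alpha_i\le1$.

**(H2)** $f=f^0(t,s,y)+uf^1(t,s,y)$ and $g=g^0(t,y)+ug^1(t,y)$. The maps $f^0,f^1,g^0,g^1,h^j$ are $C^\infty$ for $t,s\in[0,T]$ and $y\in\mathbb R^n$, and $|f^0|+|f^1|\le C(1+|y|)$. The instants satisfy $0<t_1<\dots<t_m\le T$.

Taking all $\alpha_i=1$ gives $w\equiv1$. The $t_j$ may coincide with the $s_i$. When $U$ has two points, every function of $u$ is affine.

The set of *relaxed controls* is $\mathscr V=L^\infty(0,T;[0,1])$. It is compact and metrizable in the weak-star topology. Put
$$K(t,s)=\frac{k(t-s)}{w(s)},\qquad\mu(s)=\frac1{w(s)}+\sum_jK(t_j,s).$$
Let $\Sigma$ consist of $0$, $T$, the $s_i$ and the $t_j$, and let $d(s)=\operatorname{dist}(s,\Sigma)$. Then
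$$C^{-1}\le\mu\le Cd^{\alpha-1},\qquad\alpha:=\beta+\min_i\alpha_i-1>0.\tag{3.1}$$

### 3.1. Well-posedness and the first variation

Let $y_v$ be the state of $v\in\mathscr V$. Up to sign, the adjoint equation of [13] is
$$\psi_v(s)=\partial_yH_v(s,y_v(s),v(s)),\tag{3.2}$$
where
$$H_v(s,y,u)=g(s,y,u)+\int_{(s,T]}K(t,s)f(t,s,y,u)\cdot\Psi_v(dt),$$
$$\Psi_v(dt)=\psi_v(t)\,dt+\sum_jh^j_y(y_v(t_j))\,\delta_{t_j}(dt).$$
Put $\Phi_v(s,y)=H_v(s,y,1)-H_v(s,y,0)$. The *switching function* is $\varphi_v(s)=\Phi_v(s,y_v(s))$.

**Lemma 3.1.** *Let (H1)–(H2) hold.*

(i) *Each $v\in\mathscr V$ has a unique continuous state, and (3.2) has a unique solution that is $O(\mu)$. Uniformly in $v$,*
$$|y_v|\le C,\qquad|\psi_v(s)|+\int_{(s,T]}K(t,s)\,|\Psi_v|(dt)\le C\mu(s).\tag{3.3}$$

(ii) *If $v,v+\omega\in\mathscr V$, then*
$$J(v+\omega)-J(v)=\int_0^1\langle\varphi_{v+\tau\omega},\omega\rangle\,d\tau.\tag{3.4}$$

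(iii) *If $v_N\rightharpoonup v$, then $y_{v_N}\to y_v$ uniformly, $J(v_N)\to J(v)$, and $\psi_{v_N}/\mu\rightharpoonup\psi_v/\mu$. For $s\notin\Sigma$, $H_{v_N}$ and its $y$-derivatives converge to those of $H_v$.*

*Proof.* Choose $p>1/\beta$ with $1/w\in L^p$, and let $p'$ be the conjugate exponent. Let $K_j$ be the iterated kernels of $K$. As in the Gronwall inequality of [13], Hölder's inequality gives
$$K_j(t,s)\le C_j\frac{(t-s)^{\beta_j-1}}{w(s)},\qquad\beta_j=\beta+(j-1)\Big(\beta-\frac1p\Big).$$
Here $C_{j+1}/C_j=C\,\mathrm B\big(1-(1-\beta)p',\,1-(1-\beta_j)p'\big)^{1/p'}\to0$, with $\mathrm B$ the Beta function. Hence $\sum_jL^jK_j\le C_LK$ for every $L>0$. Hölder's inequality also shows that $t\mapsto K(t,\cdot)$ is continuous into $L^1$. Together with $K_2\le CK$, it gives $\int_s^TK(t,s)\mu(t)\,dt\le C\mu(s)$.

These estimates bound the states a priori. We may therefore cut off the data for large $|y|$, and we assume from now on that they have bounded derivatives of every order. Picard iteration for (1.1) and the Neumann series for (3.2) give (i).

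By the implicit function theorem, $z=\partial_\tau y_{v+\tau\omega}$ exists and solves
$$z(t)=\int_0^tK(t,s)\big(f_yz(s)+f^1\omega(s)\big)\,ds.$$
Integrating against $\Psi_{v+\tau\omega}$ and using Fubini's theorem and (3.2), we get
$$\int_0^T(g_y\cdot z+g^1\omega)\,dt+\sum_jh^j_y\cdot z(t_j)=\langle\varphi_{v+\tau\omega},\omega\rangle.$$
This proves (ii).

For (iii), the states are equicontinuous and (1.1) is affine in the control. So every uniform limit point of $y_{v_N}$ is $y_v$, and $J(v_N)\to J(v)$. Along a subsequence, $\psi_{v_N}/\mu\rightharpoonup\psi/\mu$ for some $\psi$. The Hamiltonians and their $y$-derivatives then converge, for $s\notin\Sigma$, to those built from $\psi$. Since (3.2) is affine in the control, $\psi$ solves it for $v$. Thus $\psi=\psi_v$. ∎

### 3.2. The switching function at small scales

Put $b_v(s)=f^1(s,s,y_v(s))/w(s)$. We treat two cases together.

**Case I** (no further assumption). Let
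$$\gamma=\beta,\qquad a_v(s)=\cos\tfrac{\pi\beta}2\ \partial_y\Phi_v(s,y_v(s))\cdot b_v(s).$$

**Case II** ($f^1$ and $g^1$ do not depend on $y$). Let
$$\gamma=2\beta,\qquad a_v(s)=\tfrac12\,b_v(s)^\top\partial_y^2H_v(s,y_v(s),0)\,b_v(s).$$

Fix $\kappa$ with $0<\kappa\le\frac12\min(\beta,1-\beta)$ and $2\beta+\kappa\ne1$. Then $\gamma+\kappa<2$.

**Proposition 3.2.** *Let (H1)–(H2) hold. In either case, the following statements hold with constants independent of $v\in\mathscr V$.*

(i) *$|a_v|\le C\mu d^{-\gamma}$. On each compact subset of $[0,T]\setminus\Sigma$, the functions $a_v$ are uniformly $\beta$-Hölder, and $v_N\rightharpoonup v$ implies $a_{v_N}\to a_v$ uniformly.*

(ii) *Let $\omega$ be an atom on an interval of length $h\le d(x)/4$ that contains $x\in[0,T]\setminus\Sigma$. Then*
$$\big|\langle\varphi_v,\omega\rangle-2a_v(x)\langle v,\Lambda^{-\gamma}\omega\rangle\big|\le C\mu(x)\,h\,\big(h/d(x)\big)^{\gamma+\kappa},\tag{3.5}$$
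$$|\langle\varphi_v,\omega\rangle|\le C\mu(x)\,h\,\big(h/d(x)\big)^\gamma.\tag{3.6}$$

*Proof.* *Step 1. Rescaling.* Let $\delta=d(x)/4$. On $[x-2\delta,x+2\delta]$, the functions $w$ and $\mu$ are comparable to their values at $x$, and
$$|(1/w)^{(j)}|\le C\delta^{-j}/w\le C\delta^{-j-\beta}.$$
Use $(s-x)/\delta$ as the new time, divide $H_v,\Phi_v,\psi_v,\varphi_v$ by $\mu(x)$, and drop the subscript $v$. In the new variables, $\delta^\beta f/w$ has uniformly bounded derivatives of every order. Let $F=F^0+uF^1$ be its restriction to the diagonal $t=s$. By (3.3), $\psi$, $H$ and the $y$-derivatives of $H$ are uniformly bounded on $[-2,2]$.

Write $I^\circ_\pm\phi=I_\pm(\mathbf 1_{[-2,2]}\phi)$, and define $Y$ and $G$ by
$$y=Y+I_+^\circ[F(\cdot,y,v)],\qquad H(\cdot,z,u)=G(\cdot,z,u)+I_-^\circ[\psi\cdot F(\cdot,z,u)].\tag{3.7}$$
On $[-1,1]$, $Y$ is Lipschitz, and $G$ and its $z$-derivatives are $C^{1,\beta}$ in time, all with uniform bounds. Indeed, apart from $\eta$ and $g$, they consist of two kinds of terms.

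- The first kind is an integral over times outside $[-2,2]$. Differentiating its kernel in the new time costs only a bounded factor, so (3.3) and $\sup_t\int K(t,s)\,ds<\infty$ apply.
- The second kind comes from replacing the generator by its diagonal value at the integration variable. Its kernel is $(t-s)_+^\beta$ times a function uniformly smooth in the free variable. One differentiation therefore leaves a $\beta$-Hölder function.

It follows that $y$, $H$ and the $y$-derivatives of $H$ are uniformly $\beta$-Hölder in time on $[-1,1]$. The coefficient $a$ formed from the rescaled data is $\delta^\gamma a_v/\mu(x)$. This proves the bounds in (i), and the convergence follows from Lemma 3.1(iii).

*Step 2. Expansion at the origin.* Put $b=F^1(0,y(0))$, and let $c$ denote quantities independent of time. Since $F(s,y(s),v(s))=c+bv(s)+O(|s|^\kappa)$ and $I^\circ_\pm1$ is smooth on $[-1,1]$, Lemma 2.2 gives
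$$y(s)-y(0)=b\big(I_+^\circ v(s)-I_+^\circ v(0)\big)+O(|s|^{\beta+\kappa}).\tag{3.8}$$

In Case I, put $A=\partial_y\Phi(0,y(0))$. By (3.2), $\psi(t)=c+Av(t)+O(|t|^\kappa)$. So (3.7) and Lemma 2.2 give
$$\Phi(s,y(0))=c+(A\cdot b)\,I_-^\circ v(s)+O(|s|^{\beta+\kappa}).$$
Also $\varphi(s)=\Phi(s,y(0))+A\cdot(y(s)-y(0))+O(|s|^{2\beta})$. With (3.8), this yields
$$\varphi(s)=c+(A\cdot b)(I_+^\circ+I_-^\circ)v(s)+O(|s|^{\beta+\kappa}).\tag{3.9}$$

In Case II, $\partial_yH$ does not depend on $u$, so $\psi(t)=c+O(|t|^\kappa)$. By (3.7) and Lemma 2.2, $\partial_yH(s,y(0),0)=c+O(|s|^{\beta+\kappa})$. Expanding (3.2) in $y$, and using (3.8) and $F^1(t)=b+O(|t|)$, we obtain
$$\psi(t)\cdot F^1(t)=c+2a(0)\,I_+^\circ v(t)+O(|t|^{\beta+\kappa}).$$
Since $2\beta+\kappa\le1+\beta$, another use of (3.7) and Lemma 2.2 gives
$$\varphi(s)=c+c's+2a(0)\,I_-^\circ I_+^\circ v(s)+O(|s|^{2\beta+\kappa}).\tag{3.10}$$

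*Step 3. Testing.* The rescaled atom is supported in $[-h',h']$, where $h'=h/\delta\le1$. It annihilates affine functions, and the remainders in (3.9) and (3.10) contribute $O(h'^{\,1+\gamma+\kappa})$. Transpose the operators onto $\omega$. By (2.4) and its analogue for $I_\pm\omega$, removing the truncations to $[-2,2]$ costs $O(h'^{\,3})$. Now use (2.5) and undo the scaling to obtain (3.5). Estimate (3.6) follows from (3.5), (2.4) and (i). ∎

## 4. Optimal Control with Finitely Many Switchings

For a $U$-valued step function $u$ on $[0,T]$, let $S(u)$ be its number of jumps in $(0,T)$.

**Problem (P$_N$).** Minimize $J(u)$ over $U$-valued step functions with $S(u)\le N$.

Let $V_N$ be the infimum in this problem. By Lemma 3.1, $J$ attains its minimum $V$ on $\mathscr V$. Let $\mathscr V_*$ be the set of minimizers. Define
$$q_v(t)=\big[a_v^+(t)\,e_\gamma(v(t))\big]^{\frac1{1+\gamma}},\qquad Z(v)=\int_0^Tq_v(t)\,dt,\qquad Z_*=\inf_{v\in\mathscr V_*}Z(v).$$
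The integrals are finite by (3.1) and Proposition 3.2(i). The following is our main result.

**Theorem 4.1.** *Let $U\subset\mathbb R$ be compact, let (H1)–(H2) hold, and take $\gamma$ and $a_v$ from Case I or Case II.*

(i) *The infimum $Z_*$ is attained, and*
$$\lim_{N\to\infty}N^\gamma(V_N-V)=Z_*^{1+\gamma}.$$

(ii) *Along a sequence $N\to\infty$, let $u_N$ be admissible for* (P$_N$)*, with $J(u_N)=V_N+o(N^{-\gamma})$ and $u_N\rightharpoonup\bar u$. Then $\bar u\in\mathscr V_*$ and $Z(\bar u)=Z_*$.*

(iii) *In* (ii)*, suppose also that $Z_*>0$, and put $\rho=q_{\bar u}/Z_*$. Then*
$$\nu_N:=\frac1N\sum_{x\text{ a jump of }u_N}\delta_x\ \rightharpoonup\ \rho(t)\,dt.$$
*Moreover, for every $L>0$,*
$$\int_{\{\rho>0\}}\ \min_{0\le\sigma\le1}\int_{-L}^L\Big|u_N\Big(t+\frac sN\Big)-\Pi_{\bar u(t)}\Big(\sigma+\frac{\rho(t)s}2\Big)\Big|\,ds\,dt\to0.\tag{4.1}$$

In particular, $V$ is also the infimum over all measurable $U$-valued controls. We prepare the proof with two propositions.

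### 4.1. Construction of switching controls

For small $\varepsilon>0$, put $\Omega_\varepsilon=\{t\in[0,T]:d(t)\ge\varepsilon\}$ and $\varepsilon'=\varepsilon^{\alpha/(1+\gamma)}$.

**Proposition 4.2.** *Let $v\in\mathscr V_*$, and let $\rho$ be a positive step function on $\Omega_\varepsilon$. There are $U$-valued step functions $u_M$, indexed by real $M\to\infty$, such that*
$$\limsup\frac{S(u_M)}M\le\int_{\Omega_\varepsilon}\big(1+4\cdot\mathbf 1_{\{v\in U\}}\big)\rho\,dt+C\varepsilon',$$
$$\limsup M^\gamma(J(u_M)-V)\le\int_{\Omega_\varepsilon}a_v\,e_\gamma(v)\,\rho^{-\gamma}dt+C\varepsilon'.$$
*The constant $C$ is independent of $\varepsilon$ and $\rho$.*

*Proof.* *Step 1. One cell.* On an interval, rescaled to $[0,1]$, we replace $v$ by a $U$-valued step function $u$ with the same mean $\bar v$ and the same first moment.

If $\bar v\notin U$ and this is possible with a single pulse $u=\bar v_-+(\bar v_+-\bar v_-)\mathbf 1_I$, where $I$ is a subinterval, use that pulse. If $\bar v\in\{0,1\}$, take $u=v$.

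Otherwise, assume by reflection that $\int sv\ge\bar v/2$. Put $r=\int(v-\bar v)^+=\int(v-\bar v)^-$. Let $v^\sharp$ equal $0$ on $[0,r/\bar v]$, equal $1$ on $[1-r/(1-\bar v),1]$, and equal $\bar v$ between. The two end intervals do not overlap, since their lengths are at most $|\{v<\bar v\}|$ and $|\{v>\bar v\}|$.

The function $v^\sharp$ moves the deficit as far left and the excess as far right as possible, so $\int sv^\sharp\ge\int sv$. Hence a convex combination $\tilde v$ of $v^\sharp$ and $\bar v$ has the required moments, and $\int|\tilde v-\bar v|\le\int|v-\bar v|$. Replace each constant piece of $\tilde v$, with value $c$, by one period of $\Pi_c$. By symmetry this preserves both moments. The resulting $u$ has at most nine pieces.

Suppose that $v$ tends in $L^1(0,1)$ to a constant $c$. If $c\notin U$, the single pulse is eventually used, and its center tends to $1/2$. If $c\in U$, then $u\to c$ in $L^1$ by (2.1). In both cases,
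$$u\to\Pi_c\quad\text{in }L^1(0,1).\tag{4.2}$$

*Step 2. The partition.* Divide each interval of constancy of $\rho$ into equal cells of length $h$, with $Mh\to2/\rho$. The rest of $[0,T]$ consists of boundedly many intervals of length $\varepsilon$, each with one endpoint in $\Sigma$. Divide each at the distances
$$d_i=\varepsilon(i/n_1)^{(1+\gamma)/\alpha},\qquad0\le i\le n_1:=\lceil\varepsilon'M\rceil,$$
from that endpoint.

Apply Step 1 on every cell to define $u_M$. Then $\omega=u_M-v$ is a sum of atoms $\omega_Q$, one on each cell $Q$, and $\omega\rightharpoonup0$. By (3.4),
$$J(u_M)-V=\sum_Q\int_0^1\langle\varphi_{v+\tau\omega},\omega_Q\rangle\,d\tau.$$

For $i\ge1$ we have $d_{i+1}-d_i\le Cd_i/i$. Thus (3.6) applies beyond a fixed index $i_0$, and the $i$-th graded cell contributes at most $Cd_i^\alpha i^{-1-\gamma}=C\varepsilon^\alpha n_1^{-1-\gamma}$. The first $i_0$ cells obey the same bound, because $|\varphi|\le C\mu$. Altogether, the graded cells contribute at most $C\varepsilon'M^{-\gamma}$ to the cost and $Cn_1$ to the number of jumps.

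*Step 3. The remaining cells.* Let $x\in\Omega_\varepsilon$ be a Lebesgue point of $v$ in the interior of an interval of constancy of $\rho$, and put $c=v(x)$. Rescale the cell $Q$ containing $x$ to $[0,1]$. Then $v\to c$ in $L^1_{\rm loc}(\mathbb R)$, and $u_M\to\Pi_c$ in $L^1_{\rm loc}(\mathbb R)$ by (4.2).

Put $\omega_\infty=\mathbf 1_{[0,1]}(\Pi_c-c)$. By (2.4) and dominated convergence,
$$h^{-1-\gamma}\langle v+\tau\omega,\Lambda^{-\gamma}\omega_Q\rangle\to\langle c+\tau(\Pi_c-c),\Lambda^{-\gamma}\omega_\infty\rangle=\tau\,2^{-\gamma}e_\gamma(c).$$
The equality follows by periodizing $\Lambda^{-\gamma}\omega_\infty$, which has integral zero, and applying Parseval's identity.

The left side is uniformly bounded, and $a_{v+\tau\omega}\to a_v$ uniformly on $\Omega_\varepsilon$. Write the sum over cells as an integral in $x$, and use (3.5) and dominated convergence. The cells in $\Omega_\varepsilon$ contribute
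$$M^{-\gamma}\Big(\int_{\Omega_\varepsilon}a_v\,e_\gamma(v)\,\rho^{-\gamma}dt+o(1)\Big).$$

Finally, assign to each cell the jumps in its interior and at its left endpoint. There are at most nine. For almost every $x$ with $v(x)\notin U$, the cell containing $x$ eventually has exactly two. Since the cells have length about $2/(M\rho)$, the bound on $S(u_M)$ follows. ∎

### 4.2. A lower bound by mollification

**Proposition 4.3.** *Along a sequence $N\to\infty$, let $u_N\in\mathscr V$ satisfy $u_N\rightharpoonup\bar u$ and $N^\gamma(J(u_N)-V)\to\mathcal G<\infty$. Put $O=\{t\in[0,T]\setminus\Sigma:a_{\bar u}(t)>0\}$. Let $0\le\zeta\in C_c^\infty(O)$ satisfy $\zeta^2<a_{\bar u}$ on $O$, and put $z_N=\zeta(u_N-\bar u)$. Then*
$$\mathcal G\ge\limsup_N\frac1{2\pi}\int\mathsf M(\xi/N)\,|\hat z_N(\xi)|^2d\xi\tag{4.3}$$
*for every bounded measurable $\mathsf M$ with $0\le\mathsf M(\xi)\le|\xi|^{-\gamma}$.*

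*Proof.* *Step 1. A competitor.* Let $\vartheta(s)=(1-|s|)^+$ and $\vartheta_\delta=\delta^{-1}\vartheta(\cdot/\delta)$. Then $\hat\vartheta(\xi)=4\xi^{-2}\sin^2(\xi/2)\in[0,1]$. Put
$$D_\delta\phi=\phi-\vartheta_\delta*\phi,\qquad A_\delta=\Lambda^{-\gamma}D_\delta.$$
Choose $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ on $\operatorname{supp}\zeta$. Constants below may depend on $\chi$ and $\zeta$.

Write $u=u_N$ and $\omega=D_\delta(\chi u)$. Since $\vartheta$ is even,
$$0\le u-\omega=(1-\chi)u+\vartheta_\delta*(\chi u)\le1+C\delta^2.$$
Define $\tilde\omega$ by $u-\tilde\omega=\min(u-\omega,1)$. Then $\tilde\omega=\omega+O(\delta^2)$, and $v=u-\tau\tilde\omega$ belongs to $\mathscr V$ for $0\le\tau\le1$. Since $J(u-\tilde\omega)\ge V$, (3.4) gives
$$J(u)-V\ge\int_0^1\langle\varphi_v,\omega\rangle\,d\tau-C\delta^2.\tag{4.4}$$
As $\delta\to0$, we have $\tilde\omega\rightharpoonup0$ uniformly in $u$. By Proposition 3.2(i), there are $N_0$ and $\delta_0$ such that $a_v\ge\zeta^2$ on $\operatorname{supp}\chi$ whenever $N\ge N_0$ and $\delta\le\delta_0$.

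*Step 2. The gain from smoothing.* The operator $A_\delta$ is convolution with an even kernel $\delta^{\gamma-1}A(s/\delta)$, where $A$ is locally integrable and $O(|s|^{\gamma-3})$ at infinity. Since $\gamma+\kappa<2$, this kernel has $L^1$ norm $O(\delta^\gamma)$, and its absolute moment of order $\kappa$ is $O(\delta^{\gamma+\kappa})$. The same holds for $A_\delta D_\delta$. In pairings of bounded functions supported in $[0,T]$, a uniformly $\kappa$-Hölder factor can therefore be moved across either operator at a cost $O(\delta^{\gamma+\kappa})$.

Partition the line into intervals $Q_i$ of length $\delta$. Then $\omega$ is the sum of $O(1/\delta)$ atoms $D_\delta(\mathbf 1_{Q_i}\chi u)$, on intervals of length $3\delta$. Apply (3.5) to each, and use the Hölder continuity of $a_v$. This gives
$$\langle\varphi_v,\omega\rangle=2\langle A_\delta v,a_v\chi u\rangle+O(\delta^{\gamma+\kappa}).$$
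Insert $v=u-\tau D_\delta(\chi u)+O(\delta^2)$, and put $B=A_\delta(1-\tau D_\delta)$. Up to $O(\delta^{\gamma+\kappa})$, the pairing on the right equals
$$\langle A_\delta u,a_v(\chi-\chi^2)u\rangle+\langle Bu,(a_v\chi^2-\zeta^2)u\rangle+\langle Bu,\zeta^2u\rangle.\tag{4.5}$$

All three weights are nonnegative and uniformly $\beta$-Hölder, so their square roots are uniformly $\kappa$-Hölder. Move one square root across the operator in each term. Since $A_\delta$ and $B$ have nonnegative multipliers, the first two terms are at least $-C\delta^{\gamma+\kappa}$.

The integral of $2B$ over $\tau\in[0,1]$ has multiplier $(1-\hat\vartheta(\delta\xi)^2)|\xi|^{-\gamma}$. Thus (4.4) yields, for $N\ge N_0$ and $\delta\le\delta_0$,
$$J(u_N)-V\ge\frac1{2\pi}\int\frac{1-\hat\vartheta(\delta\xi)^2}{|\xi|^\gamma}\,|\widehat{\zeta u_N}(\xi)|^2d\xi-C\delta^{\gamma+\kappa}.\tag{4.6}$$

*Step 3. Frequencies much smaller than $N$.* From (4.6),
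$$\int_{1/\delta\le|\xi|\le2/\delta}|\widehat{\zeta u_N}|^2\le C\big((N\delta)^{-\gamma}+\delta^\kappa\big).$$
Summing over dyadic scales gives, for $R\ge1/\delta_0$ and $\varepsilon>0$,
$$\int_{R\le|\xi|\le\varepsilon N}|\widehat{\zeta u_N}|^2\le C(\varepsilon^\gamma+R^{-\kappa}).$$
On $|\xi|\le R$, $\hat z_N\to0$ boundedly. Also $\widehat{\zeta\bar u}\in L^2$. Letting $N\to\infty$ and then $R\to\infty$, we get
$$\limsup_N\int_{|\xi|\le\varepsilon N}|\hat z_N|^2\le C\varepsilon^\gamma.\tag{4.7}$$

*Step 4. The remaining frequencies.* Take $\delta=R/N$ in (4.6), multiply by $N^\gamma$, and keep only $|\xi|\ge\varepsilon N$. There the weight is at most $\varepsilon^{-\gamma}$ and the $L^2$ norm of $\widehat{\zeta\bar u}$ tends to zero. So $\zeta u_N$ may be replaced by $z_N$. Letting $N\to\infty$ and then $R\to\infty$ gives
$$\mathcal G\ge\limsup_N\frac1{2\pi}\int_{|\xi|\ge\varepsilon N}|\xi/N|^{-\gamma}|\hat z_N|^2d\xi.$$
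Together with (4.7), this proves (4.3) up to an error $C\varepsilon^\gamma\sup\mathsf M$. Let $\varepsilon\to0$. ∎

### 4.3. Proof of Theorem 4.1

*Step 1. The upper bound.* Let $v\in\mathscr V_*$ and $c>Z(v)$. In Proposition 4.2, take $\varepsilon$ small, and take a step function $\rho\ge\varepsilon$ close in $L^1(\Omega_\varepsilon)$ to the bounded function $q_v+\varepsilon$. Since $q_v=0$ on $\{v\in U\}$, we obtain, for all large $M$,
$$S(u_M)\le cM,\qquad J(u_M)-V\le cM^{-\gamma}.$$
The choice $M=N/c$ gives $V_N-V\le c^{1+\gamma}N^{-\gamma}$. Hence
$$\limsup_NN^\gamma(V_N-V)\le Z_*^{1+\gamma}.\tag{4.8}$$

*Step 2. Limiting patterns.* Take any sequence $N\to\infty$ and admissible controls with $J(u_N)=V_N+o(N^{-\gamma})$. Pass to a subsequence along which
$$u_N\rightharpoonup\bar u,\qquad\nu_N\rightharpoonup\nu,\qquad N^\gamma(J(u_N)-V)\to\mathcal G\le Z_*^{1+\gamma}.$$
Then $\bar u\in\mathscr V_*$ and $\nu([0,T])\le1$. For the moment, let $\rho$ denote the density of the absolutely continuous part of $\nu$.

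Consider $X_N(t)=u_N(t+\cdot/N)$ in the Polish space $\mathcal X=L^1_{\rm loc}(\mathbb R;U)$. The number of its jumps in $[-L,L]$ has integral over $t$ at most $6L$. Outside a set of times of measure $\varepsilon$, this number is therefore at most $6L2^L/\varepsilon$ for all integers $L\ge1$. These bounds define a compact subset of $\mathcal X$.

Lemma 2.3 provides a further subsequence and measures $\mathbb P_t$, with expectations $\mathbb E_t$. Translating a pattern by $s$ amounts to translating $t$ by $s/N\to0$. Hence $\mathbb P_t$ is translation invariant for almost every $t$, as in [1].

Let $P_\lambda$ be the Poisson kernel on the line, so that $\hat P_\lambda(\xi)=e^{-\lambda|\xi|}$. Define
$$W(t,\lambda)=\mathbb E_t\,\big|(P_\lambda*X)(0)-\bar u(t)\big|^2.$$
This function is continuous in $\lambda>0$, and $|P_{\lambda/N}*u_N-\bar u|^2\rightharpoonup W(\cdot,\lambda)$ on $[0,T]$.

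*Step 3. A pointwise inequality.* Let $Q\subset(0,T)$ be a closed interval, and let $\bar u_Q$ be the mean of $\bar u$ on $Q$. The periodic extension of $u_N|_Q$ has at most $N\nu_N(Q)+1$ jumps per period. Its convolution with $P_{\lambda/N}$ differs from $P_{\lambda/N}*u_N$ by $o(1)$ in $L^2(Q)$.

Apply Theorem 2.1 with $r=\exp(-2\pi\lambda/(N|Q|))$. Since $P_{\lambda/N}*u_N\rightharpoonup\bar u$ and $\limsup\nu_N(Q)\le\nu(Q)$, the limit is
$$\frac1{|Q|}\int_Q\big(W(t,\lambda)+\bar u(t)^2\big)dt-\bar u_Q^2\ \ge\ E\Big(\bar u_Q,\ \lambda\frac{\nu(Q)}{|Q|}\Big).$$
Use Lebesgue's differentiation theorem for rational $\lambda$, and then continuity in $\lambda$. For almost every $t$,
$$W(t,\lambda)\ge E(\bar u(t),\lambda\rho(t))\qquad\text{for all }\lambda>0.\tag{4.9}$$

*Step 4. The lower bound.* With the notation of Proposition 4.3,
$$P_{\lambda/N}*z_N-\zeta\,(P_{\lambda/N}*u_N-\bar u)\to0\quad\text{in }L^2(\mathbb R).$$
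Take $\mathsf M(\xi)=\int_0^Le^{-2\lambda|\xi|}d\mathfrak m(\lambda)$ in (4.3). Plancherel's theorem and dominated convergence give
$$\mathcal G\ge\int_O\zeta(t)^2\int_0^LW(t,\lambda)\,d\mathfrak m(\lambda)\,dt.$$
Let $L\to\infty$ and $\zeta^2\to a_{\bar u}$ pointwise on $O$. By Fatou's lemma, (4.9), (2.2) and Hölder's inequality with $\int\rho\le1$,
$$\mathcal G\ge\int_Oa_{\bar u}\int_0^\infty W\,d\mathfrak m\,dt\ge\int_{\{q_{\bar u}>0\}}q_{\bar u}^{1+\gamma}\rho^{-\gamma}dt\ge Z(\bar u)^{1+\gamma}\ge Z_*^{1+\gamma}\ge\mathcal G.\tag{4.10}$$
All these inequalities are therefore equalities. Since the original sequence was arbitrary, (i) and (ii) follow.

*Step 5. The equality case.* Suppose $Z_*>0$. Equality in Hölder's inequality gives $\rho=q_{\bar u}/Z_*$. This density has mass one, so $\nu=\rho\,dt$. Moreover, (4.9) is an equality for all $\lambda$, at almost every $t$ with $\rho(t)>0$.

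Fix such a $t$, and write $v=\bar u(t)\notin U$ and $\rho=\rho(t)$. By translation invariance,
$$\mathcal R(\tau)=\mathbb E_t\int_0^1(X(s)-v)(X(s+\tau)-v)\,ds$$
is continuous, even and positive definite. By Bochner's theorem it is the Fourier transform of a finite even measure $\mathfrak s$, and $W(t,\lambda)=\int e^{-2\lambda|\xi|}\mathfrak s(d\xi)$. Uniqueness of Laplace transforms gives
$$\mathfrak s=\sum_{l\ne0}|c_l(\Pi_v)|^2\,\delta_{\pi l\rho}.$$
Thus $\mathcal R(2/\rho)=\mathcal R(0)$, and $\tilde X(s)=X(2s/\rho)$ is almost surely $1$-periodic. Comparing Fourier coefficients of $\mathcal R$,
$$\mathbb E_t|c_l(\tilde X-v)|^2=|c_l(\Pi_v-v)|^2\qquad\text{for all }l\in\mathbb Z.$$

The case $l=0$ shows that $\tilde X$ almost surely has mean $v$. Summing over $l$ then gives $\mathbb E_t\int_0^1(\tilde X-v_-)(\tilde X-v_+)=0$. The integrand is nonnegative, so $\tilde X$ takes only the values $v_\pm$. Among subsets of the circle of a given measure, the modulus of the first Fourier coefficient is largest exactly for arcs. Hence the case $l=1$ shows that $\tilde X$ is almost surely a translate of $\Pi_v$.

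The minimum in (4.1) is a bounded function of $(t,X_N(t))$, measurable in $t$ and continuous in the pattern. So (4.1) follows from Lemma 2.3. The limits do not depend on the further subsequences taken, and (iii) is proved. ∎

### 4.4. Special cases and consequences

*1. Ordinary differential equations.* Let $\beta=1$ and $w\equiv1$, with $\eta$ constant and $f$ independent of its first argument. Lemma 3.1 remains valid, and $H_v=g+p_v\cdot f$ with $p_v(s)=\Psi_v((s,T])$.

Off $\Sigma$, the terms containing $v$ cancel in $\varphi_v'$. A second differentiation gives
$$\varphi_v''=c_v-2a_vv.\tag{4.11}$$
This defines $c_v$ and $a_v$ as smooth functions of $(s,y_v,p_v)$. The coefficient $2a_v$ is the one in Kelley's condition [11]; see also [12]. Between the points of $\Sigma$, the functions $\varphi_v,\varphi_v',c_v,a_v$ are uniformly Lipschitz, and they converge uniformly when $v$ converges weak-star.

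**Theorem 4.4.** *For such an ordinary differential equation, with $U\subset\mathbb R$ compact and under (H2), Theorem 4.1 holds with $\gamma=2$ and with $a_v$ given by (4.11). For $v\notin U$,*
$$e_2(v)=\frac{(v_+-v)^2(v-v_-)^2}{3(v_+-v_-)^2}.$$

*Proof.* The formula for $e_2$ is the identity $\sum_{l\ge1}l^{-4}\sin^2(\pi l\theta)=\pi^4\theta^2(1-\theta)^2/6$. For the rest, it suffices to prove Propositions 4.2 and 4.3 in this setting.

For $v\in\mathscr V_*$, (3.4) gives $v=1$ almost everywhere on $\{\varphi_v<0\}$ and $v=0$ almost everywhere on $\{\varphi_v>0\}$. Also $\varphi_v'=\varphi_v''=0$ almost everywhere on $\{\varphi_v=0\}$.

For an atom $\omega_Q$ on a cell $Q$, the function $\Lambda^{-2}\omega_Q$ is supported in $Q$. Hence
$$\langle\varphi_{v+\tau\omega},\omega_Q\rangle=-\langle\varphi''_{v+\tau\omega},\Lambda^{-2}\omega_Q\rangle=O(h^3).$$
This replaces (3.6). In Step 3 of Proposition 4.2, use
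$$-\varphi''_{v+\tau\omega}=-\varphi_v''+2\tau a_v\omega+o(1).$$
The first term contributes nothing in the limit at almost every $x$. Indeed, either $v(x)\notin U$ and $\varphi_v''(x)=0$, or $v(x)\in U$ and $\omega_\infty=0$. The second term is evaluated as before. This proves Proposition 4.2.

For Proposition 4.3, fix $R$ and any $\chi\in C_c^\infty(O;[0,1])$. Put $\delta=R/N$, $\omega=\chi D_\delta u_N$ and $v=u_N-\tau\omega\in\mathscr V$. Write $r_N=u_N-\bar u$ and $\bar\varphi=\varphi_{\bar u}$. Then
$$\langle\varphi_v,\omega\rangle=-\langle(\chi\varphi_v)'',A_\delta u_N\rangle,\qquad(\chi\varphi_v)''=(\chi\bar\varphi)''-2\chi a_{\bar u}(v-\bar u)+o(1).$$
The kernel of $N^2A_\delta$ is supported in $[-\delta,\delta]$, is bounded in $L^1$, and has integral $R^2/12$. Since $r_N\rightharpoonup0$ and $D_\delta\bar u\to0$ in $L^2$,
$$N^2\langle\varphi_v,\omega\rangle=2N^2\big\langle\chi a_{\bar u}(r_N-\tau\chi D_\delta r_N),A_\delta r_N\big\rangle-\frac{R^2}{12}\langle(\chi\bar\varphi)'',\bar u\rangle+o(1).$$
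Split the first term as in (4.5), with $r_N$ in place of $u$ and $\chi\zeta$ in place of $\zeta$. Putting $\mathsf M_R(\xi)=(1-\hat\vartheta(R\xi)^2)/\xi^2$, we obtain
$$\mathcal G\ge\limsup_N\frac1{2\pi}\int\mathsf M_R(\xi/N)\,|\widehat{\chi z_N}|^2d\xi-\frac{R^2}{12}\langle(\chi\bar\varphi)'',\bar u\rangle.$$

The last pairing is $\int_{\{\bar\varphi<0\}}(\chi\bar\varphi)''$. Its modulus is at most the sum of $\chi|\bar\varphi'|$ over the endpoints of the components of $\{\bar\varphi<0\}\setminus\Sigma$. For all but finitely many components, Rolle's theorem bounds $|\bar\varphi'|$ at the endpoints by $C$ times the length. So these values are summable.

Choose $\chi$ to vanish at a large finite set of these endpoints, and to equal $1$ on $\operatorname{supp}\zeta$ outside a set of small measure. Since $\mathsf M_R$ is bounded, (4.3) follows for $\mathsf M_R$. Finally, if $\mathsf M$ is bounded and $0\le\mathsf M\le\xi^{-2}$, then $\mathsf M_R\ge(1-o(1))\mathsf M$ uniformly as $R\to\infty$. This proves Proposition 4.3. ∎

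*2. Switching costs and existence.*

**Corollary 4.5.** *In the setting of Theorem 4.1 or Theorem 4.4, the following hold.*

(i) *As $\varepsilon\downarrow0$, the infimum over $U$-valued step functions satisfies*
$$\inf_u\big(J(u)+\varepsilon S(u)\big)=V+\big((1+\gamma)Z_*+o(1)\big)(\varepsilon/\gamma)^{\frac\gamma{1+\gamma}}.$$

(ii) *Suppose that $a_v>0$ almost everywhere for every $v\in\mathscr V_*$. Then a measurable $U$-valued optimal control exists if and only if $V_N-V=o(N^{-\gamma})$.*

*Proof.* The infimum in (i) equals $\inf_N(V_N+\varepsilon N)$. If $Z_*>0$, then $V_N>V$ for all $N$, so the minimizing $N$ tends to infinity. It remains to minimize $Z_*^{1+\gamma}N^{-\gamma}+\varepsilon N$. If $Z_*=0$, take $N=\lceil c\,\varepsilon^{-1/(1+\gamma)}\rceil$ with $c$ arbitrarily small.

In (ii), an optimal $v$ has $Z(v)=0$ exactly when $v\in U$ almost everywhere, and $Z_*$ is attained. ∎

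*3. A Caputo example.* Let $U=\{0,1\}$, $T=1$, $\omega=\mathbf 1_{[0,1]}(u-\frac12)$ and $y=I_+\omega$. Consider the two costs
$$\int_0^1y^2\,dt\qquad\text{and}\qquad\int_0^1y\,\omega\,dt=\frac{\cos(\pi\beta/2)}{2\pi}\int|\xi|^{-\beta}|\hat\omega|^2d\xi.$$
For each, $V=0$ and the only relaxed optimal control is $1/2$. The first is in Case II with $a_v=1$, and the second is in Case I with $a_v=\cos(\pi\beta/2)$. Thus, respectively,
$$V_N\sim e_{2\beta}(\tfrac12)\,N^{-2\beta},\qquad V_N\sim\cos\tfrac{\pi\beta}2\,e_\beta(\tfrac12)\,N^{-\beta},$$
where $e_\gamma(\frac12)=2\sum_{l\ge0}\big(\pi(2l+1)\big)^{-2-\gamma}$.

## 5. Concluding Remarks

For scalar control-affine problems satisfying (H1)–(H2), the adjoint equation of the maximum principle also determines the leading cost of a switching budget and how to spend it. We close with three remarks.

- The general exponent is $\beta$ for $\beta<1$ and $2$ for ordinary differential equations. The jump is explained by the factor $\cos(\pi\beta/2)$ in Case I, which vanishes at $\beta=1$.

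- When $Z_*=0$, the theorem gives $V_N-V=o(N^{-\gamma})$ and does not identify the next term.

- We have not treated several controls, data that are not affine in a control with three or more values, or state constraints. Unbounded free terms, such as those of Riemann–Liouville equations, and weights with $\alpha_i+\beta\le1$ are also outside our hypotheses.
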